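# One Bit per Moment: Lossless Particle Caps for Distributional Thompson Sampling in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Monte–Carlo Tree Search (MCTS) chooses actions by averaging the returns stored on each edge with random Dirichlet weights. We determine how much of the stored distribution this draw uses. Replacing a sample by *any* positive measure with the same moments up to degree $2K-1$ changes the draw by $O(K^3 4^{-K})$ in total variation. The constant is absolute: nothing is assumed about the size, range or shape of the sample. The base $4$ is sharp, and the same base holds for vector data in every fixed dimension. Consequently, a Gauss quadrature merge reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ particles. This order is optimal among all continuous summaries, whereas centroid merges need $\Omega(\varepsilon^{-1/2})$ particles. With a cap logarithmic in the budget, the capped and uncapped searches can be coupled to make identical decisions with high probability. Under polynomial optimism and non-degenerate noise, a fixed cap achieves this for an infinite run.

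## 1 Introduction

The CATSO and PATSO algorithms (Anonymous, n.d.) rest on the idea that a planner should explore using whole return distributions. PATSO stores the returns observed on each edge and draws from the Bayesian bootstrap of their mean (Rubin, 1981). The same draw drives nonparametric Thompson sampling (NPTS), which is asymptotically optimal for bounded bandits (Riou & Honda, 2020).

Its cost grows with every observation. PATSO therefore caps each edge at $K$ particles by merging neighbours. Its authors charge a regret term of order $1/K$ for this and suggest $K\propto\sqrt n$ for $n$ simulations. This raises a basic question about distributional exploration: *what must a node remember in order to act as if it remembered everything?*

### 1.1 Approach and Contributions

We compare the laws of the Thompson draws directly, in total variation. Unlike a Wasserstein bound on the stored particles, such a bound carries over to any algorithm that uses the draws.

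**Core contributions.** (1) A universal moment theorem: moments up to degree $2K-1$ determine the Bayesian bootstrap of a mean to accuracy $4^{-K+O(\log K)}$, and this rate is attained (Sec. 4.1). (2) Lossless search: a logarithmic cap reproduces a finite run, and a fixed cap reproduces an infinite run of PATSO under non-degenerate noise (Sec. 4.2). (3) Finite-sample valid tests for a mean from $K$ particles (Sec. 4.3). (4) Lower bounds for arbitrary summaries and for centroid merges (Sec. 4.4).

**What is new.** Quadrature and moment matching are classical. The new result is the total variation bound, which is uniform over all data sets and has the exact exponent. Its main ingredient is an inequality between the quadrature error at a frequency and the characteristic function at that frequency (Lemma 1). It shows that data which are hard to compress produce a correspondingly smooth posterior.

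## 2 Setting and Background

Let $\mu=\sum_j w_j\delta_{x_j}$ be a finitely supported positive measure on $\mathbb R^d$. Measures are not normalized: the mass $|\mu|$ is the visit count. With independent $G_j\sim\mathrm{Gamma}(w_j,1)$, define

$$Y_\mu=\sum_j G_j\,(1,x_j)\in\mathbb R^{d+1},\qquad M_\mu=\frac{\sum_jG_jx_j}{\sum_jG_j}.$$

The **Thompson draw** $M_\mu$ averages the points with $\mathrm{Dir}(w)$ weights. Adding a prior measure $\alpha$ adds an independent vector $Y_\alpha$ to $Y_\mu$. We write $d_{\rm TV}(X,X')=\sup_A|\mathbb P(X\in A)-\mathbb P(X'\in A)|$.

**Planning framework.** Uncapped PATSO searches a tree of depth $H$ with action set $\mathcal A$. Each edge $(s,a)$ stores the counting measure $\mu_{s,a}$ of its backed-up returns. Write $T_{s,a}=|\mu_{s,a}|$ and $T_s=\sum_aT_{s,a}$. After trying every action once, a node maximizes

$$M_{\mu_{s,a}}+C\,T_s^{1/4}/T_{s,a}^{1/2}$$

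using fresh draws, where $C>0$. V-nodes back up a power mean of the edge means.

**Definition 1.** The measure $\mu$ is a *sample measure* if all $w_j\ge1$. A finitely supported positive measure $\nu$ is a *$K$-match* of $\mu$ if $\int p\,d\nu=\int p\,d\mu$ for every polynomial $p$ of degree at most $2K-1$. The weights of $\nu$ may be arbitrarily small.

## 3 Moment-Preserving Merges in Tree Search

Several methods reduce the cost of nonparametric exploration. Riou & Honda (2020) round rewards to a grid, and Baudry et al. (2023) approximate divergence-based indices. Honda & Takemura (2012) give a deterministic policy that uses finitely many empirical moments. Vashishtha & Maillard (2026) run Dirichlet sampling on a reservoir. They obtain regret $\sum_a80\log T/\Delta_a+O(1)$ with order $\log T/\Delta_{\min}^2$ stored rewards, where $\Delta_a$ are the gaps. Each of these methods is a different policy with its own analysis.

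The closest analogue of our main theorem is due to Daskalakis & Papadimitriou (2015). For sums of Bernoulli variables with parameters in $[0,1/2]$, they show that $k$ equal power sums give total variation at most $13(k+1)^{1/4}2^{-(k+1)/2}$. Diakonikolas et al. (2016) develop a Fourier approach for multinomial sums. For gamma sums, Bailly et al. (2026) bound the error of matching two cumulants, and Clark (2026) uses Gauss quadrature to match many cumulants of Bessel exit times.

We use two standard constructions to maintain a $K$-match.

### 3.1 Gauss Merge

Insert each return with weight one. When there are $K+1$ distinct particles, replace them by their $K$-point Gauss quadrature rule (Golub & Welsch, 1969). This rule has positive weights and preserves moments up to degree $2K-1$.

Two measures with at most $K$ atoms and the same such moments coincide, by the Vandermonde determinant. The stored particles therefore do not depend on insertion order, and summaries from parallel searches can be combined with no further loss.

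### 3.2 Pruning Merge

This variant of Carathéodory recombination (Litterer & Lyons, 2012) uses $2K$ particles and only rational operations. When there are $2K+1$ distinct points $z_j$, set

$$b_j=\prod_{l\ne j}(z_j-z_l)^{-1},\qquad w\leftarrow w-b\min_{j:\,b_j>0}\frac{w_j}{b_j},$$

and delete a point of weight zero. The divided difference $\sum_jb_jp(z_j)$ vanishes for $\deg p\le2K-1$, so the moments are unchanged. An insertion or deletion changes each existing $b_j$ by one factor, so an update costs $O(K)$ operations.

In $\mathbb R^d$, take for $b$ any nonzero null vector of the matrix of monomials. This maintains at most $\binom{2K-1+d}{d}$ particles.

### 3.3 Value Backup at V-Nodes

Both merges preserve counts and means, so the bonus and the power-mean backup are unaffected.

They also support posterior draws at V-nodes. Store the rewards of each observed transition $(s,a,s')$ separately, draw their vectors $Y=(W_{s'},Z_{s'})$ independently, and compute from the leaf values upward

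$$\widetilde Q(s,a)=\frac{\sum_{s'}\big(Z_{s'}+\gamma W_{s'}\widetilde V(s')\big)}{\sum_{s'}W_{s'}},\qquad \widetilde V(s)=\max_a\widetilde Q(s,a). \tag{1}$$

Here $\gamma$ is the discount factor. This samples the Bayesian bootstrap of the optimal values in one pass through the stored tree.

## 4 Theoretical Analysis

We treat one edge first and then pass to the whole search. Put

$$\varepsilon_{K,d}=2^{11}(32K)^{d+2}\,4^{-K},\qquad \varepsilon_K=\varepsilon_{K,1}=2^{26}K^3\,4^{-K}.$$

### 4.1 A Single Edge

**Theorem 1 (Moments determine the draw).** *Let $d\ge1$ and $K\ge5d+17$. For every sample measure $\mu$ on $\mathbb R^d$ and every $K$-match $\nu$ of $\mu$,*

$$d_{\rm TV}(Y_\mu,Y_\nu)\le\varepsilon_{K,d}.$$

*Hence $d_{\rm TV}(M_{\mu+\alpha},M_{\nu+\alpha})\le\varepsilon_{K,d}$ for every common prior $\alpha$, including $\alpha=0$.*

**Theorem 2 (The exponent is sharp).** *For every $K\ge1$ there is a sample $\mu$ of $K+1$ points in $[-1,1]$ whose Gauss merge $\nu$ satisfies*

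$$d_{\rm TV}(M_\mu,M_\nu)\ge 4^{-K}/6.$$

The proofs are in Appendices A and B. Up to polynomial factors, each additional moment halves the worst-case error.

**Remark 1.** Theorem 1 covers every measurable function of $d$ posterior means, even one chosen after compression. Taking $x=(r,r^2)$ covers mean–variance objectives and Sharpe ratios. Storing the products that appear in the normal equations covers least-squares coefficients, with no assumption on the design.

### 4.2 From Edges to MCTS

Consider any algorithm that accesses its stored scalar samples through insertions, counts, means and fresh Thompson draws, possibly with priors. Its *capped version* uses either merge from Section 3.

**Theorem 3 (Lossless search).** *Let $K\ge22$. If the algorithm makes at most $J$ draws, then in every environment its capped and uncapped versions can be coupled to have identical actions, observations and value estimates with probability at least $1-J\varepsilon_K$.*

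For PATSO, $J\le nH|\mathcal A|$. Failure probability $\delta$ is therefore achieved with

$$K=\big(\tfrac12+o(1)\big)\log_2\big(nH|\mathcal A|/\delta\big).$$

The returns may be dependent, non-stationary or unbounded.

**Corollary 1 (Bandits).** *For rewards in $[0,1]$ and horizon $T$, NPTS can be run with $O(\log(|\mathcal A|T))$ numbers and operations per arm per round, changing its expected regret by at most $1$.*

To see this, use the pruning merge and take $\delta=1/T$. The optimal regret constant of NPTS is retained, and the cap does not depend on the gaps.

**Corollary 2 (V-nodes).** *For $K\ge22$ and a tree with $L$ observed transitions, capping changes the joint law of all the values in (1) by at most $L\varepsilon_K$ in total variation.*

Indeed, these values are functions of $L$ independent vectors covered by Theorem 1.

For PATSO, polynomial optimism lets us remove the budget from the bound.

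**Theorem 4 (A fixed cap for an infinite run).** *Run PATSO on a finite tree with $L$ reachable edges and returns in $[0,R]$. Fix $K\ge22$ and $0<\sigma\le R$, and set*

$$k_0=\lceil96KR^2/\sigma^2\rceil,\qquad \Gamma=16(R/C)^4+4|\mathcal A|.$$

*Let $\mathcal G$ be the event that, in the uncapped run, the first $k$ returns on each edge have empirical variance at least $\sigma^2$ for all $k\ge k_0$. The two infinite runs can be coupled so that*

$$\mathbb P(\text{they ever differ})\le\mathbb P(\mathcal G^c)+2L\Gamma k_0^3\,\varepsilon_K.$$

*If each return has conditional variance at least $12\sigma^2$ given the earlier returns on its edge, then $\mathbb P(\mathcal G^c)\le3L(R/\sigma)^2e^{-48K}$.*

The last condition holds, for example, when rewards carry independent additive noise of that variance. The probability that the cap ever changes a decision is then $O(K^64^{-K})$ on a fixed tree. Theorems 3 and 4 are proved in Appendix C.

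### 4.3 Connection to Distribution-Free Inference

Let $X_1,\dots,X_n$ be independent and nonnegative, and put $\mu=\sum_j\delta_{X_j}$. Gaffke's (2005) statistic is $p(\theta)=\mathbb P(M_{\mu+\delta_0}\le\theta\mid\mu)$ for $\theta>0$. Vlassis & Thomas (2026) proved that if all means are at most $\theta$, then $\mathbb P(p(\theta)\le a)\le a$ for all $a\in[0,1]$; see also Ming et al. (2026, Theorem 2.1).

**Corollary 3.** *Let $\nu$ be the Gauss merge of $\mu$, with $K\ge22$, and put $\widehat p(\theta)=\mathbb P(M_{\nu+\delta_0}\le\theta\mid\nu)+\varepsilon_K$. Then $p\le\widehat p\le p+2\varepsilon_K$ for all $\theta$. In particular, $\widehat p$ is a valid p-value at every sample size.*

This is Theorem 1 with $\alpha=\delta_0$. Inverting the test gives confidence bounds from a mergeable summary of $2K$ numbers.

### 4.4 Memory and Computation

Either merge uses $O(K)$ numbers per edge and $O(K)$ gamma variates per draw. The next result shows that the order $K\asymp\log(1/\varepsilon)$ cannot be improved.

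A *decoder* assigns an arbitrary probability law to each value of a summary. Its *error* is the largest total variation distance from the law of $M_\mu$ over the samples considered.

**Theorem 5 (Lower bounds).**

1. *For any continuous summary $[0,1]^{k+1}\to\mathbb R^k$ of $k+1$ returns, every decoder has error at least $2^{-9(k+1)}$.*
2. *Any summary of $n$ returns in $[0,1]$ that admits error $\varepsilon=2^{-10n}$ needs at least $n^2=\Omega(\log^2(1/\varepsilon))$ bits.*
3. *Let $\mu=\sum_{j=1}^n\delta_{j/n}$, with $n$ sufficiently large in terms of $K$. If $\nu$ partitions these points into at most $K$ groups and moves each group to its centroid, then $d_{\rm TV}(M_\mu,M_\nu)\ge1/(6K^2)$.*

Part 3 includes PATSO's original merge, a form of the streaming histogram of Ben-Haim & Tom-Tov (2010). The proof is in Appendix D.

## 5 Numerical Values of the Bounds

The table evaluates the bounds on the worst-case error of one draw. The PATSO experiments use $K=200$.

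| Particles $K$ | Centroid merge: at least | Gauss merge: at most |
|---|---|---|
| 32 | $1.6\times10^{-4}$ | $1.2\times10^{-7}$ |
| 50 | $6.6\times10^{-5}$ | $6.7\times10^{-18}$ |
| 200 | $4.1\times10^{-6}$ | $2.1\times10^{-106}$ |

## 6 Discussion

**What the distribution contributes.** By Theorem 2, no fixed number of moments describes the draw exactly. By Theorem 1, everything beyond the first few dozen has a negligible effect on it. Two samples can be far apart in total variation and still induce almost the same exploration.

**Returns versus posteriors.** Moments are known to be closed under Bellman updates for a fixed policy (Rowland et al., 2019). That fact concerns the distribution of the return. Action selection needs only the posterior of its mean, and it is this posterior that compresses exponentially well.

## 7 Conclusion

The Bayesian bootstrap of a mean can be stored to accuracy $\varepsilon$ in $\Theta(\log(1/\varepsilon))$ numbers, whatever the data. A moment-preserving cap therefore reproduces distributional Thompson search decision by decision, with high probability.

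Three limitations remain. Operation counts assume exact real arithmetic and unit-cost gamma sampling. Objectives that are not functions of finitely many means, such as quantiles, are not covered. Finally, the base $4$ is sharp for moment matching, while for arbitrary summaries we determine only the logarithmic order.

## Reproducibility

The appendices contain the proofs of all five theorems. No result relies on simulation.

## Appendix A. Proof of Theorem 1

Throughout, $m=K-2$ and $i=\sqrt{-1}$. Two of the tools are classical: bounding resolvents by Christoffel functions (Akhiezer, 1965), and cancelling outliers with polynomial factors (Axelsson & Lindskog, 1986).

### A.1 A polynomial inequality

Let $u$ be a finite list of reals, ordered so that $|u_1|\ge|u_2|\ge\cdots$, with weights $w_j\ge1$. Define

$$s_j=\frac{u_j^2}{1+u_j^2},\quad S=\sum_jw_ju_j^2,\quad B=\sum_jw_js_j,\quad \Pi=\prod_j(1+u_j^2)^{w_j/2},$$

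$$\Lambda_k=\min\Big\{\sum_jw_ju_j^2|q(u_j)|^2:\ q\in\mathbb C[z],\ \deg q\le k,\ q(i)=1\Big\}.$$

Appending zeros changes none of $S,B,\Pi,\Lambda_k$, so the list may be assumed as long as needed. Let $u'$ be the list without its first entry.

**Lemma 1.** *For every $k\ge1$:*

- *(a)* $\Lambda_k\le4^{-k}S\,\Pi$.
- *(b)* $\Lambda_k(u)\le4s_1\Lambda_{k-1}(u')$.
- *(c)* $\min(1,\Lambda_k)\le128k\,4^{-k}\,\Pi$.
- *(d) If $B\le k/5$, then $\Lambda_k<1$.*

*Proof.* (a) Let $\tau=\sum_jw_ju_j^2\delta_{u_j}$. If $\tau$ has at most $k$ atoms, choose $q$ vanishing on them, which gives $\Lambda_k=0$.

Otherwise let $\pi_0,\dots,\pi_{k+1}$ be its monic orthogonal polynomials. Their zeros are real, and $N_l=\int\pi_l^2\,d\tau>0$ for $l\le k$. Expanding $q$ in this basis and applying Cauchy–Schwarz gives

$$\Lambda_l=1/F_l,\qquad F_l=\sum_{j\le l}|\pi_j(i)|^2/N_j\qquad(l\le k). \tag{2}$$

The Christoffel–Darboux formula (Szegő, 1975, §3.2), evaluated at $i$ and $-i$, reads

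$$N_lF_l=\operatorname{Im}\big(\pi_{l+1}(i)\overline{\pi_l(i)}\big).$$

Put $a_l=|\pi_l(i)|^2/(N_lF_l)\in(0,1]$. Then $1/a_l\le|\pi_{l+1}(i)/\pi_l(i)|$, so for $1\le l\le k$,

$$\frac{\Lambda_l}{\Lambda_{l-1}}=1-a_l\le\frac1{4a_l}\le\frac14\left|\frac{\pi_{l+1}(i)}{\pi_l(i)}\right|.$$

Since $\Lambda_0=S$ and $|\pi_1(i)|\ge1$, multiplying gives $\Lambda_k\le4^{-k}S|\pi_{k+1}(i)|$.

Consider multiplication by the variable on $L^2(\tau)$. The zeros of $\pi_{k+1}$ are the eigenvalues of its compression to polynomials of degree at most $k$. Compression does not increase singular values. Therefore $|\pi_{k+1}(i)|^2\le\prod_j(1+u_j^2)\le\Pi^2$.

(b) Multiply the minimizer for $u'$ by $(z-u_1)/(i-u_1)$. This factor vanishes at $u_1$ and has squared modulus at most $4s_1$ at every $u_j$.

(c) Suppose first that $|u_1|\le16$. Concavity gives $\frac12\log(1+u_j^2)\ge u_j^2(\log2)/64$. If $S\ge128k$, then $\Pi\ge4^k$ and the claim follows. If $S<128k$, use (a).

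Now suppose $|u_1|>16$, so that $\Pi(u)\ge16\Pi(u')$. The bound $\min(1,\Lambda_{k-1}(u'))\le128k\,4^{1-k}\Pi(u')$ is trivial for $k=1$ and holds by induction for $k>1$. Combining it with (b) proves the claim.

(d) Since $w_j\ge1$, the arithmetic–geometric mean inequality gives $\prod_{j\le k}4s_j\le(4/5)^k$. For $j>k$ we have $s_j\le1/5$, and hence $\sum_{j>k}w_ju_j^2\le\frac54B\le k/4$. Applying (b) $k$ times gives $\Lambda_k\le(k/4)(4/5)^k<1$. ∎

### A.2 From polynomials to total variation

Let the vectors $(1,x_j)$ of $\mu$ span a space of dimension $D\le d+1$. The vectors of $\nu$ lie in the same space. Indeed, an affine function that vanishes on the support of $\mu$ has zero second moment under $\nu$.

Choose linear coordinates on this space so that the images $v_j\in\mathbb R^D$ of $(1,x_j)$ satisfy

$$\sum_jw_jv_jv_j^\top=I_D. \tag{3}$$

This does not change total variation. For $t\in\mathbb R^D$, let $\Lambda_m(t)$ and $\Pi(t)$ refer to the list $\langle t,v_j\rangle$.

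**Lemma 2.** *Let $m\ge5(D+2)$. Suppose $g\in L^2(\mathbb R^D)$ is nonincreasing along rays from the origin and $\min(1,\Lambda_m(t))/\Pi(t)\le g(t)$ for all $t$. Then, for every $\rho>0$,*

$$d_{\rm TV}(Y_\mu,Y_\nu)\le\sqrt{17}\,(\rho/\pi)^{D/2}\|g\|_2+3De^{-\rho/2}.$$

*Proof.* Fix a unit vector $\theta$. Let $\bar\mu,\bar\nu$ be the projections of the two measures onto $\theta$ in these coordinates. Their moments agree up to degree $2m+3$. For $r\ge0$,

$$\varphi_\mu(r\theta):=\mathbb Ee^{-ir\langle\theta,Y_\mu\rangle}=e^{-\psi_\mu(r)},\qquad \psi_\mu(r)=\int\log(1+iru)\,d\bar\mu(u),$$

and likewise for $\nu$. In particular, $|\varphi_\mu|=1/\Pi$. Put $\Delta=\psi_\mu-\psi_\nu$ and $\lambda(r)=\Lambda_m(r\theta)$.

*Step 1: comparing logarithms.* Let $q$ attain $\lambda(r)$, and put $Q(z)=-z^2q(z)^2$. Since $Q(i)=1$, the quotient $(1-Q(z))/(1+iz)$ is a polynomial of degree at most $2m+1$. Hence

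$$r\Delta'(r)=-\int\frac{d(\bar\mu-\bar\nu)}{1+iru}=-\int\frac{Q(ru)}{1+iru}\,d(\bar\mu-\bar\nu).$$

On the real line, $|Q|$ is a polynomial of degree at most $2m+2$. Thus $|Q(ru)|$ has integral $\lambda(r)$ under both measures, and

$$|r\Delta'(r)|\le2\lambda(r). \tag{4}$$

If $u^2\,d\bar\mu$ has at most $m$ atoms, then $\lambda\equiv0$ and the characteristic functions agree on this ray. Otherwise, using the orthogonal polynomials of that measure as in (2),

$$\lambda(r)=r^2\Big/\sum_{l\le m}|\pi_l(i/r)|^2/N_l.$$

Their zeros are real, so $\lambda(r)/r^2$ is positive, continuous and nondecreasing. Integrating (4) gives $|\Delta(r)|\le\lambda(r)$. There is also a unique $r_*$ with $\lambda(r_*)=1$.

*Step 2: low frequencies.* For $r\le r_*$,

$$|\varphi_\mu-\varphi_\nu|(r\theta)\le|\varphi_\mu(r\theta)|\,(e^{\lambda(r)}-1)\le(e-1)\,g(r\theta).$$

*Step 3: high frequencies.* The function

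$$B_\mu(r)=\operatorname{Re}\,r\psi_\mu'(r)=\int\frac{r^2u^2}{1+r^2u^2}\,d\bar\mu$$

is nondecreasing, and so is $B_\nu$. Lemma 1(d) gives $B_\mu(r_*)>m/5$. By (4), $B_\nu(r_*)>m/5-2\ge D$. Both characteristic functions therefore decay at least as fast as $r^{-D}$ beyond $r_*$.

At $r_*$ we have $|\varphi_\mu|\le g$ and $|\varphi_\nu|\le e|\varphi_\mu|$. So for $r\ge r_*$,

$$|\varphi_\mu-\varphi_\nu|(r\theta)\le(e+1)\,g(r_*\theta)\,(r_*/r)^D.$$

Now $\int_{r_*}^\infty(r_*/r)^{2D}r^{D-1}dr=\int_0^{r_*}r^{D-1}dr$, the function $g$ is radially nonincreasing, and $(e-1)^2+(e+1)^2<17$. Integration in polar coordinates gives

$$\|\varphi_\mu-\varphi_\nu\|_2^2\le17\|g\|_2^2.$$

*Step 4: inversion.* By Plancherel's theorem, the difference of the two laws has a density $h$ with $\|h\|_2\le\sqrt{17}(2\pi)^{-D/2}\|g\|_2$.

By (3), each coordinate of $Y_\mu-\mathbb EY_\mu$ has the form $\sum_j\xi_j(G_j-w_j)$, with $\sum_jw_j\xi_j^2=1$ and $|\xi_j|\le1$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, its moment generating function at $\pm1/2$ is at most $e^{1/4}$. Hence $Y_\mu$ leaves the cube of half-side $\rho$ around its mean with probability at most $3De^{-\rho/2}$.

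Splitting any Borel set $A$ along this cube and applying Cauchy–Schwarz,

$$\mathbb P(Y_\mu\in A)-\mathbb P(Y_\nu\in A)\le(2\rho)^{D/2}\|h\|_2+3De^{-\rho/2}.\qquad∎$$

### A.3 Completing the proof

Fix $t$ and put $u_j=\langle t,v_j\rangle$. Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ collects the $D$ entries largest in absolute value. Let $\eta=1/m$. Apply Lemma 1(b) $D$ times, then Lemma 1(c), and then $\min(1,y)\le y^{1-\eta}$:

$$\min(1,\Lambda_m)\le4^D\big(128m\,4^{D-m}\Pi_2\big)^{1-\eta}\le\kappa\,\Pi_2^{1-\eta},\qquad \kappa=512m\,16^D4^{-m}.$$

Thus $\min(1,\Lambda_m)/\Pi\le\kappa\,\Pi^{-\eta}\,\Pi_1^{-(1-\eta)}$.

By (3), the numbers $c_j=w_j|v_j|^2$ lie in $(0,1]$ and sum to $D$. Consequently $\Pi_1\ge\prod_j(1+u_j^2)^{c_j/2}$. Lemma 2 therefore applies with

$$g(t)=\kappa\prod_j\big(1+\langle t,v_j\rangle^2\big)^{-\beta_j/2},\qquad\beta_j=\eta w_j+(1-\eta)c_j\ge c_j.$$

We bound its norm by the geometric Brascamp–Lieb inequality (Ball, 1989). This states that if unit vectors $\theta_j$ and positive numbers $c_j$ satisfy $\sum_jc_j\theta_j\theta_j^\top=I_D$, then for nonnegative integrable $f_j$,

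$$\int_{\mathbb R^D}\prod_jf_j(\langle t,\theta_j\rangle)^{c_j}\,dt\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{c_j}.$$

Take $\theta_j=v_j/|v_j|$ and $f_j(s)=(1+|v_j|^2s^2)^{-\beta_j/c_j}$. Bernoulli's inequality gives

$$f_j(s)\le(1+\beta_js^2/w_j)^{-1}\le(1+\eta s^2)^{-1}.$$

Hence $\|g\|_2^2\le\kappa^2(\pi\sqrt m)^D$. With $\rho=3m$, Lemma 2 yields

$$d_{\rm TV}(Y_\mu,Y_\nu)\le\sqrt{17}\,\kappa\,(3m^{3/2})^{D/2}+3D\,4^{-m}\le2^{12}m(32m)^D4^{-m}\le\varepsilon_{K,d}.$$

Adding the independent vector $Y_\alpha$ and dividing by the first coordinate cannot increase total variation. ∎

## Appendix B. Proof of Theorem 2

For a measure on $\mathbb R$, we have $Y_\mu=(W,WM_\mu)$ with $W\sim\mathrm{Gamma}(|\mu|,1)$ independent of $M_\mu$. Computing $\mathbb Ee^{-itWM_\mu}$ in two ways gives the identity of Cifarelli & Regazzini (1990):

$$\mathbb E(1+itM_\mu)^{-|\mu|}=\prod_j(1+itx_j)^{-w_j},\qquad t\in\mathbb R. \tag{5}$$

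The test function on the left has modulus at most one.

Let $\mu$ put weight $1$ on each zero of the Chebyshev polynomial $T_{K+1}$. Let $\nu$ put weight $(K+1)/K$ on each zero of $T_K$. Both are Gauss rules for the arcsine measure of mass $K+1$, so $\nu$ is the Gauss merge of $\mu$.

Take $t=\sqrt8$. The formula $T_k((\zeta+\zeta^{-1})/2)=(\zeta^k+\zeta^{-k})/2$ at $\zeta=i\sqrt2$, with the symmetry of the zeros, gives

$$\prod_{T_k(x)=0}(1+itx)=t^k2^{1-k}|T_k(i/t)|=2^k+(-1)^k.$$

The expectations (5) for $\mu$ and $\nu$ are therefore

$$\big(2^{K+1}-(-1)^K\big)^{-1}\quad\text{and}\quad\big(2^K+(-1)^K\big)^{-(K+1)/K}.$$

They lie on opposite sides of $2^{-K-1}$. The second is at distance at least $2^{-K-1}2^{-K}/(1+2^{-K})\ge4^{-K}/3$ from that value. Their difference is at most $2d_{\rm TV}(M_\mu,M_\nu)$. ∎

## Appendix C. Proofs of Theorems 3 and 4

### C.1 Finite runs

While the two histories agree, use the same environment outcomes and internal randomness, and couple each pair of Thompson draws maximally. Up to the first disagreement, every capped measure is a $K$-match of the corresponding sample. Counts and means thus agree exactly.

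By Theorem 1, each draw causes the first disagreement with conditional probability at most $\varepsilon_K$. A union bound proves Theorem 3. ∎

### C.2 Infinite runs

The error of a draw falls quickly once no single observation dominates the variance.

**Lemma 3.** *Let $\mu$ consist of $k\ge k_0$ returns in $[0,R]$ with empirical variance at least $\sigma^2$, and let $\nu$ be a $K$-match. Then $d_{\rm TV}(Y_\mu,Y_\nu)\le\varepsilon_K(k_0/k)^{10}$.*

*Proof.* List the returns with repetition and unit weights. Here $D=2$, and in the coordinates (3),

$$|v_j|^2=\frac1k+\frac{(x_j-\bar x)^2}{\sum_l(x_l-\bar x)^2}\le c:=\frac{2R^2}{k\sigma^2},\qquad 3Kc\le\frac{k_0}{16k}.$$

For $u_j=\langle t,v_j\rangle$ we have $S=|t|^2$ and $u_j^2\le cS$. The choice $q(z)=(z/i)^m$ and concavity of the logarithm give

$$\Lambda_m\le c^mS^{m+1},\qquad\Pi\ge(1+cS)^{1/(2c)}\ge(1+S/4)^2.$$

The last inequality uses $c\le1/4$. Put $\epsilon=3K(3Kc)^m$, and note that $c^my^{m+1}e^{-y/6}\le\epsilon$ for all $y\ge0$.

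If $cS\le1$, then $\Pi\ge e^{S/3}$, so $\Lambda_m\Pi^{-1/2}\le\epsilon$. If $cS>1$, then $\Pi^{-1/2}\le e^{-1/(6c)}\le\epsilon$, by taking $y=1/c$.

Lemma 2 thus applies with $g=\epsilon\,\Pi^{-1/2}$, and $\|g\|_2^2\le4\pi\epsilon^2$. Since $\epsilon<1$, we may take $\rho=2\log(1/\epsilon)$ and obtain

$$d_{\rm TV}(Y_\mu,Y_\nu)\le10\epsilon\log(1/\epsilon)+6\epsilon\le14\sqrt\epsilon\le14\sqrt{3K}\,4^{-m}(k_0/k)^{m/2}.$$

The claim follows because $m\ge20$. ∎

*Proof of Theorem 4.* We first count the draws made from an edge $(s,a)$ of the uncapped run while $T_{s,a}=k$.

At most $16(R/C)^4k^2$ of them have $T_s\le16(R/C)^4k^2$. For larger $T_s$, the bonus of $a$ exceeds that of every action with count at least $4k$ by more than $R$. The selected action must then have count below $4k$, which can happen at most $4k|\mathcal A|$ times. So there are at most $\Gamma k^2$ such draws.

Use the coupling of Appendix C.1. By Theorem 1 and Lemma 3, the probability of a disagreement before the uncapped run violates $\mathcal G$ is at most

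$$L\Gamma\varepsilon_K\sum_{k\ge1}k^2\min\{1,(k_0/k)^{10}\}\le2L\Gamma k_0^3\varepsilon_K.$$

This proves the first assertion.

The same count shows that every action at an infinitely visited node is selected infinitely often. Every reachable edge therefore receives an infinite sequence $x_1,x_2,\dots$ almost surely.

Under the variance condition, $U_j=(x_{2j}-x_{2j-1})^2/R^2\in[0,1]$ has conditional mean at least $12\sigma^2/R^2$ given the earlier pairs. Using $2^{-u}\le1-u/2$ on $[0,1]$ and $\lfloor k/2\rfloor\ge k/3$,

$$\mathbb E\,2^{-\sum_{j\le k/2}U_j}\le e^{-2k\sigma^2/R^2}.$$

By Markov's inequality, $\sum_{j\le k/2}U_j\ge2k\sigma^2/R^2$ except with probability $e^{-k\sigma^2/(2R^2)}$. On that event,

$$\sum_{j\le k}(x_j-\bar x)^2\ge\frac{R^2}{2}\sum_{j\le k/2}U_j\ge k\sigma^2.$$

Summing the failure probabilities over edges and over $k\ge k_0$ gives $\mathbb P(\mathcal G^c)\le3L(R/\sigma)^2e^{-48K}$. ∎

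## Appendix D. Proof of Theorem 5

Let $I_j=[(j-1)/n,(j-\frac12)/n]$. For $x\in\prod_{j=1}^nI_j$, write $M_x$ for its draw and put $P_x(z)=\prod_j(z-x_j)$. We claim that for $x,y$ in this cube,

$$d_{\rm TV}(M_x,M_y)\ge12\cdot256^{-n}\,\|x-y\|_\infty. \tag{6}$$

Choose $j$ with $|x_j-y_j|=h:=\|x-y\|_\infty$. For $l\ne j$ we have $|x_j-y_l|\ge|j-l|/(2n)$, so

$$|(P_x-P_y)(x_j)|\ge h\,\frac{(j-1)!\,(n-j)!}{(2n)^{n-1}}\ge h\,\frac{(n-1)!}{(4n)^{n-1}}\ge h(4e)^{1-n}.$$

The polynomial $P_x-P_y$ has degree at most $n-1$. Apply the maximum principle to $(P_x-P_y)(z)/(z-2i)^{n-1}$ outside the circle $|z-2i|=1$. It gives a point $z$ on this circle with

$$|(P_x-P_y)(z)|\ge h(4e\sqrt5)^{1-n}.$$

At this point, $\operatorname{Im}z\ge1$ and $|P_x(z)|,|P_y(z)|\le(1+\sqrt5)^n$. After a translation, (5) reads $\mathbb E(z-M_x)^{-n}=1/P_x(z)$, with a test function of modulus at most one. Hence

$$2d_{\rm TV}(M_x,M_y)\ge h(4e\sqrt5)^{1-n}(1+\sqrt5)^{-2n}\ge24h\cdot256^{-n},$$

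which proves (6).

*Part 1.* Take $n=k+1$. By the Borsuk–Ulam theorem, two antipodal points on the boundary of the cube have the same summary. Their sup-distance is $1/(2n)$. By (6), the decoder errs by at least $3\cdot256^{-n}/n\ge2^{-9n}$ on one of them.

*Part 2.* In each $I_j$, choose $2^n$ points with spacing $2^{-n}/(2n)$. By (6), the resulting $2^{n^2}$ samples have draws at pairwise distance at least $6\cdot2^{-9n}/n>2\varepsilon$. Their summaries must all differ.

*Part 3.* Any $b$ distinct points of the grid $\{j/n\}$ have sum of squared deviations from their centroid at least $(b^3-b)/(12n^2)$. By convexity, the groups together lose at least $(n^3/K^2-n)/(12n^2)$ of the total $(n^3-n)/(12n^2)$. Therefore

$$\int(x-\bar x)^2\,d\nu\le n(1-K^{-2})/12.$$

Apply (5) to the centred measures with $t^2=24/n$. For $\mu$, the modulus of the right side tends to $e^{-1}$ as $n\to\infty$. For $\nu$, the inequality $\log(1+y)\le y$ shows that it is at least $e^{-1+K^{-2}}$. Thus $d_{\rm TV}(M_\mu,M_\nu)\ge1/(2eK^2)-o(1)$ uniformly over partitions, which exceeds $1/(6K^2)$ for large $n$. ∎
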